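# The Optimal Deterministic Convergence Exponent for Convex Learning of a Shared Predictive Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast one can solve *r*ASO, the convex formulation of Chen, Tang, Liu, and Ye for learning an $h$-dimensional structure shared by multiple tasks. Their accelerated method converges at the rate $1/k^2$, the classical limit for first-order methods. We count rounds in which every task solves one regularized single-task problem, with free computation between rounds, and we measure the relative error of the objective. For fixed $h$ and a fixed regularization ratio $\eta>0$, we show that the optimal exponent for deterministic algorithms is three. For all nonnegative convex losses, error $O(k^{-3}\log k)$ is attainable in $k$ rounds, uniformly in the data, the dimension, and the number of tasks. For least squares the logarithm disappears. Conversely, for the hinge, logistic, Huber, and least squares losses, we construct instances with $O(k)$ tasks that force any given deterministic algorithm to have error $\Omega(k^{-3})$. For least squares with $\eta\ge1$, we also determine the dependence on $h$ and $\eta$ up to absolute constants.

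**Keywords:** Multitask learning; shared predictive structure; oracle complexity; lower bound; level method

## 1 Introduction

Multitask learning trains several related predictors together so that each benefits from the data of the others. Its algorithms commonly alternate between work on the individual tasks and an update of the structure they share. Only the first step touches the data, and it requires communication when the tasks are stored on different machines. The number of such rounds is therefore a basic measure of cost.

Ando and Zhang [1] introduced alternating structure optimization (ASO), which couples the tasks through a low-dimensional subspace. Chen et al. [2] derived a convex relaxation, *r*ASO, and solved it by block coordinate descent (BCD) and by an accelerated projected gradient (APG) algorithm. They motivated APG by the optimality of its $O(1/k^2)$ rate among first-order methods. McDonald et al. [3] studied the same regularizer as a squared spectral box-norm and showed that it is a Moreau envelope of a squared spectral $k$-support norm. For the related trace norm formulation [4], Wang et al. [5] counted communication rounds and obtained the rate $1/k^2$ for smooth losses. Linear rates are known for trace norm problems under strict complementarity, with constants that depend on the instance [6]. We know of no bound for *r*ASO that improves on $1/k^2$ uniformly in the instance.

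Recent work shows that a small feasible set can permit faster rates. Martínez-Rubio and Guzmán [7] connected level methods with nested convex body chasing. Martínez-Rubio et al. [8] and Loginov et al. [9] obtained the rate $1/k^3$, up to logarithms, for Euclidean-smooth functions on the $\ell_1$ ball. This matches a lower bound based on the framework of [10]. The Gaussian width of the $\ell_1$ ball grows only logarithmically with the dimension. The widths of the trace norm ball and of the feasible set of *r*ASO grow polynomially, so applying these methods directly does not give a dimension-free improvement.

In this paper, we determine how far the rate of [2] can be improved. For fixed $\eta$, and for small $\varepsilon\le 1/h^2$, our bounds on the number of rounds that a deterministic algorithm needs for relative error $\varepsilon$ are as follows.

| Loss | Accelerated gradient | New upper bound | New lower bound |
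|---|---|---|---|
| Least squares | $\varepsilon^{-1/2}$ | $(h/\varepsilon)^{1/3}$ | $(h/\varepsilon)^{1/3}$ |
| Hinge, logistic, Huber | $\varepsilon^{-1/2}$ | $(h^2\varepsilon^{-1}\log(h/\varepsilon))^{1/3}$ | $(h/\varepsilon)^{1/3}$ |

Both directions come from one property of *r*ASO. Its regularizer can be flat only on a block where the singular values of the dual matrix are comparable to the $h$th one, and every such singular value contributes to the optimal objective. The upper bound uses this to cancel the dimension in the Gaussian width. The lower bound uses about $k$ auxiliary tasks to create a flat block large enough to hide a chain of length $k$.

Section 2 fixes the model, and Section 3 describes the level sets of *r*ASO. Section 4 gives the algorithms and Section 5 the hard instances. Section 6 combines the bounds, and Section 7 lists what remains open. The study is theoretical and contains no experiments.

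**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. Singular values are in nonincreasing order and are padded with zeros. In Sections 3–5, constants in $O(\cdot)$ are absolute.

## 2 Multitask Learning Framework

There are $m$ tasks. Task $\ell$ has the empirical loss
$$L_\ell(u)=\frac1{n_\ell}\sum_{i=1}^{n_\ell}L(u^Tx_i^\ell,y_i^\ell),\qquad u\in\mathbb R^d,$$
which we assume to be finite, convex, and nonnegative. Let $1\le h\le d$ be an integer, and let
$$\mathcal M=\{M:\ \operatorname{tr}M=h,\ 0\preceq M\preceq I\}.$$
The problem *r*ASO is to minimize
$$F(U,M)=\sum_{\ell=1}^mL_\ell(u_\ell)+\operatorname{tr}\big(U^T(\eta I+M)^{-1}U\big)\tag{1}$$
over $U=[u_1,\dots,u_m]$ and $M\in\mathcal M$. In [2, (8)] the regularizer has the coefficient $\alpha\eta(1+\eta)$, where $\eta=\beta/\alpha>0$. We have removed it by rescaling the predictors and the features. Let $F^*$ be the optimal value, and put $\kappa=1+1/\eta$. A feasible pair has *relative error* at most $\varepsilon$ if $F(U,M)\le(1+\varepsilon)F^*$.

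An algorithm knows $d,m,h,\eta$ and the loss function, and it accesses the data in *rounds*. In one round it sends each task a closed, proper, strongly convex function $\rho_\ell:\mathbb R^d\to(-\infty,\infty]$. The task returns
$$u=\arg\min\,(L_\ell+\rho_\ell),\qquad L_\ell(u),\qquad\text{and a subgradient of }L_\ell\text{ at }u.$$
The algorithm must succeed for every valid choice of subgradients. Computation between rounds is unrestricted.

This model covers the $U$-step of BCD [2, (11)] and the proximal step of APG [2, (32)]. It also covers function and gradient evaluations, for which $\rho_\ell$ is the indicator of a point. Our lower bound allows every $\rho_\ell$, whereas our algorithms use only the proximal step.

## 3 An Equivalent Composite Formulation

### 3.1 Reformulation

We use the Moreau envelope representation of [3] and move the smoothing from the regularizer to the loss. Define
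$$f(V)=\min_U\Big\{\sum_\ell L_\ell(u_\ell)+\frac1\eta\|U-V\|^2\Big\}.\tag{2}$$
One round gives the minimizer $U$, the value $f(V)$, and the gradient $\nabla f(V)=2(V-U)/\eta$. As a Moreau envelope, $f$ satisfies
$$0\le f(V+W)-f(V)-\langle\nabla f(V),W\rangle\le\|W\|^2/\eta .\tag{3}$$
Since $f\ge0$, the choice $W=-\eta\nabla f(V)/2$ gives the first inequality below, and (3) then gives the second:
$$\|\nabla f(V)\|^2\le 4f(V)/\eta,\qquad f(V+W)\le\Big(\sqrt{f(V)}+\|W\|/\sqrt\eta\Big)^2.\tag{4}$$

Let $N(Z)=\max_{M\in\mathcal M}\operatorname{tr}(Z^TMZ)=\sum_{i\le h}\sigma_i(Z)^2$, and define
$$R(V)=\max_Z\{2\langle Z,V\rangle-N(Z)\}=\min\{\operatorname{tr}(T^TMT):\ M\in\mathcal M,\ MT=V\}.\tag{5}$$
The two expressions agree by the minimax theorem, since $\mathcal M$ is compact. The function $R$ is the squared spectral $h$-support norm. From $N(Z)\le\|Z\|^2$ we get $R(V)\ge\|V\|^2$.

If $(M,T)$ attains the minimum in (5), then for every $Z$,
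$$\begin{aligned}R(V)-2\langle Z,V\rangle+N(Z)&=\operatorname{tr}\big((T-Z)^TM(T-Z)\big)+N(Z)-\operatorname{tr}(Z^TMZ)\\&\ge\|V-MZ\|^2+\big[N(Z)-\operatorname{tr}(Z^TMZ)\big].\end{aligned}\tag{6}$$
The left side is nonnegative. It vanishes at $V=PZ$, where $P$ projects onto $h$ leading left singular vectors of $Z$.

Put $\Phi=f+R$, and let $V^*$ minimize $\Phi$. A *certificate* is an affine function $a(V)=c-2\langle Z,V\rangle$ with $a\le f$ whose *value* $\min(a+R)=c-N(Z)$ is nonnegative.

**Lemma 3.1.** *The following statements hold.*

1. *We have $\min\Phi=F^*$. An evaluation of $f$ at $V$ yields a feasible pair with $F(U,M)\le\Phi(V)$.*
2. *We have $f(0)\le\kappa F^*$ and $\|V^*\|^2\le F^*/\eta$.*
3. *Every certificate satisfies $\|Z\|^2\le4F^*/\eta$.*

*Proof.* Diagonalizing $M$ gives
$$\operatorname{tr}\big(U^T(\eta I+M)^{-1}U\big)=\min_T\big\{\|U-MT\|^2/\eta+\operatorname{tr}(T^TMT)\big\}.$$
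This proves the first statement, with $U$ from (2) and $M$ from (5).

By (4) and Cauchy–Schwarz, $f(0)\le\kappa(f(V^*)+\|V^*\|^2)\le\kappa F^*$. Let $Z^*=-\nabla f(V^*)/2$. Then $V^*$ minimizes $R-2\langle Z^*,\cdot\rangle$, so (6) gives $V^*=MZ^*$ for some $M\in\mathcal M$. Hence $\|V^*\|^2\le\|Z^*\|^2\le F^*/\eta$ by (4).

A certificate satisfies $a(V^*)\ge-R(V^*)$. Using (4) again,
$$\eta\|Z\|^2-R(V^*)\le a(V^*-\tfrac\eta2Z)\le f(V^*-\tfrac\eta2Z)\le2f(V^*)+\tfrac\eta2\|Z\|^2 .$$
Rearranging proves the third statement. ∎

For comparison, the accelerated proximal gradient method started at $0$ has error at most $2L_f\|V^*\|^2/(k+1)^2$ after $k$ steps, where $L_f=2/\eta$ is the Lipschitz constant of $\nabla f$ [11, Theorem 4.4]. By Lemma 3.1, it reaches relative error $\varepsilon$ in
$$O(1+\sqrt\Lambda)\ \text{ rounds},\qquad\text{where }\ \Lambda=\frac1{\eta^2\varepsilon}.\tag{7}$$

### 3.2 Structure of the Level Sets

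Fix $Z\in\mathbb R^{d\times m}$ with singular values $\sigma_1\ge\dots\ge\sigma_d$. Let $p_1,\dots,p_d$ be an orthonormal basis of left singular vectors, and let $\tilde p_i$ be the corresponding right singular vector when $\sigma_i>0$. Put
$$\sigma=\sigma_h,\qquad J=\{i:\ \sigma^2/2<\sigma_i^2<2\sigma^2\},\qquad q=|J|.$$
The set $J$ is empty if $\sigma=0$. In all cases,
$$q\sigma^2\le2\|Z\|^2.\tag{8}$$
Let $P=\sum_{i\le h}p_ip_i^T$ and $\Pi=\sum_{i\in J}p_ip_i^T$. The space $\mathcal E=\operatorname{span}\{p_i\tilde p_j^T:i,j\in J\}$ is a copy of $\mathbb R^{q\times q}$. Define
$$\mathcal A=\{A\in\mathcal E:\ \|A\|_*\le\sqrt8\,h\sigma,\ \ \|A\|^2\le4h\sigma^2\}.$$

The next theorem shows that the regularizer grows quadratically away from a translate of $\mathcal A$. It requires no gap between $\sigma_h$ and $\sigma_{h+1}$.

**Theorem 3.1.** *For all $V$ and $Z$,*
$$\operatorname{dist}(V-PZ,\mathcal A)^2\le7\big(R(V)-2\langle Z,V\rangle+N(Z)\big).\tag{9}$$
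*If $G$ is a standard Gaussian element of $\mathcal E$, then*
$$\mathbb E\Big(\max_{A\in\mathcal A}\langle G,A\rangle\Big)^2\le80h^2\|Z\|^2.\tag{10}$$

*Proof.* Take $M$ as in (6). Put $D=M-P$, and write its entries in the basis $(p_i)$. We have $Dp_i=-(I-M)p_i$ for $i\le h$ and $Dp_i=Mp_i$ for $i>h$. Thus $D_{ii}\le0$ in the first case and $D_{ii}\ge0$ in the second. Since $0\preceq M\preceq I$, both cases give
$$\sum_jD_{ij}^2\le|D_{ii}|.\tag{11}$$
Because $\operatorname{tr}D=0$, the bracket in (6) equals
$$b:=-\sum_i\sigma_i^2D_{ii}=\sum_i|\sigma_i^2-\sigma^2|\,|D_{ii}|.$$

Let $A=\Pi D\Pi Z\in\mathcal E$. We have $\|D\|_*\le\operatorname{tr}M+\operatorname{tr}P=2h$, and (11) gives $\|D\|^2\le2h$. Also $\|\Pi Z\|_{\rm op}^2\le2\sigma^2$. Therefore $A\in\mathcal A$.

For $i\notin J$ we have $|\sigma_i^2-\sigma^2|\ge\frac12\max\{\sigma_i^2,\sigma^2\}$. Separating the terms with $j\notin J$ from those with $j\in J$ and $i\notin J$, and using (11), we obtain
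$$\|DZ-A\|^2=\sum_{(i,j)\notin J\times J}D_{ij}^2\sigma_j^2\le\sum_{j\notin J}\sigma_j^2|D_{jj}|+2\sigma^2\sum_{i\notin J}|D_{ii}|\le6b.$$
Consequently,
$$\|V-PZ-A\|^2\le\big(\|V-MZ\|+\sqrt{6b}\big)^2\le7\big(\|V-MZ\|^2+b\big),$$
and (9) follows from (6).

For (10) we may assume $q\ge1$. A standard Gaussian $q\times q$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le2\sqrt q$ [12]. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|_{\rm op}\le1$. The left side of (10) is thus at most $8h^2\sigma^2\cdot5q$, and (8) finishes the proof. ∎

The size $q$ of the block does not appear in (10). For a certificate, Lemma 3.1 bounds the right side by $320h^2F^*/\eta$. This is what makes the rates below independent of $d$ and $m$.

## 4 Accelerated Level Method

We use Lan's accelerated level scheme [13]. Steiner points were used for nested convex body chasing by Bubeck et al. [14] and as centers of this scheme by Loginov et al. [9]; see also [7], [8]. Lemmas 4.1 and 4.2 are versions of those known arguments, proved here in the form we need. Our contribution in this section is the choice of centers in Lemmas 4.3 and 4.4.

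### 4.1 One Phase of the Method

A phase starts from an evaluated point $\bar V$ and a certificate $a_0=c-2\langle Z,\cdot\rangle$ of value $\underline F$. Its *gap* is $\Delta=\Phi(\bar V)-\underline F>0$, and its level is $\theta=\underline F+\Delta/4$. The numbers $\Delta$ and $\theta$ stay fixed during the phase.

The phase collects finite convex functions $a_t\le f$ and maintains the nested compact convex sets
$$K_t=\{V:\ a_s(V)+R(V)\le\theta\ \text{ for }0\le s\le t\}.$$
Choose an integer $n\ge1$ and a center $X_0\in K_0$. For $t=1,2,\dots$, perform the following step.

1. Evaluate $f$ at $Y_t=(1-\frac1n)\bar V+\frac1nX_{t-1}$ and form $a_t$. Unless stated otherwise, $a_t$ is the tangent of $f$ at $Y_t$.
2. If $K_t$ is empty, stop. Otherwise choose a center $X_t\in K_t$.
3. Evaluate $f$ at $V'=(1-\frac1n)\bar V+\frac1nX_t$. Replace $\bar V$ by $V'$ if this lowers $\Phi$. Stop if $\Phi(\bar V)\le\theta+\Delta/2$.

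Each step takes at most two rounds.

**Lemma 4.1.** *Suppose that a seminorm $\|\cdot\|_\circ$ satisfies $f(V)\le a_t(V)+\|V-Y_t\|_\circ^2/\eta$ for all $V$ and $t\ge1$. Call step $t$ short if*
$$\|X_t-X_{t-1}\|_\circ^2\le n\eta\Delta/4.$$
*The phase stops no later than its $n$th short step. When it stops, it provides a point and a certificate with gap at most $3\Delta/4$.*

*Proof.* We have $V'-Y_t=(X_t-X_{t-1})/n$. In a short step, convexity of $a_t+R$ therefore gives
$$\Phi(V')\le\Big(1-\frac1n\Big)\Phi(\bar V)+\frac\theta n+\frac\Delta{4n}\le\Phi(\bar V)-\frac\Delta{4n},$$
because $\Phi(\bar V)-\theta>\Delta/2$ before the step. Initially $\Phi(\bar V)-\theta=3\Delta/4$, so $n$ short steps trigger the test in item 3. The old certificate then gives a gap of at most $3\Delta/4$.

If $K_t$ is empty, put $a=\max_{s\le t}a_s$. Then $\min(a+R)>\theta$. At a minimizer, some subgradient of $a$ is the negative of a subgradient of $R$. The corresponding supporting affine function of $a$ is a certificate of value $\min(a+R)$, so the gap is again at most $3\Delta/4$. ∎

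For tangents, (3) shows that Lemma 4.1 applies with the Frobenius norm.

From now on, $P,\Pi,\mathcal A,q$, and $\sigma$ refer to the matrix $Z$ of $a_0$. On $K_0$, the right side of (9) is at most $7\Delta/4$. Hence every $X\in K_0$ can be written as
$$X=PZ+A+B,\qquad A\in\mathcal A,\quad\|B\|^2\le2\Delta.\tag{12}$$
The algorithm knows the number
$$\omega:=\frac{\|Z\|^2}{\eta\Delta}\le\frac{4F^*}{\eta^2\Delta}.\tag{13}$$

### 4.2 General Convex Loss Functions

For a nonempty compact convex set $C\subseteq\mathcal E$, let $\chi_C(G)=\max_{A\in C}\langle G,A\rangle$. The Steiner point of $C$ is
$$\operatorname{st}(C)=\mathbb E\,\nabla\chi_C(G)=\mathbb E\,[G\chi_C(G)].$$
The equality is Gaussian integration by parts. The point lies in $C$, since $\nabla\chi_C(G)$ is almost surely a maximizer over $C$.

**Lemma 4.2.** *Let $\mathcal A\supseteq C_0\supseteq\dots\supseteq C_{2n}$ be nonempty compact convex sets, and let $\Gamma=(\mathbb E\chi_{\mathcal A}(G)^2)^{1/2}$. At least $n$ indices $t$ satisfy*
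$$\|\operatorname{st}(C_t)-\operatorname{st}(C_{t-1})\|^2\le6\Gamma^2(1+\ln n)/n^2.$$

*Proof.* Put $\xi_t=\chi_{C_{t-1}}(G)-\chi_{C_t}(G)$. Since $\mathcal A=-\mathcal A$, we have $0\le\xi_t\le2\chi_{\mathcal A}(G)$. Since $\mathbb E\chi_{C_{2n}}(G)\ge0$, we have $\sum_t\mathbb E\xi_t\le\Gamma$. Thus at least $n$ indices satisfy $\mathbb E\xi_t\le\Gamma/n$.

Fix such an index and a unit element $E\in\mathcal E$. Let $g=\langle E,G\rangle$ and $s=2\sqrt{\ln n}$. Then $\mathbb E(g-s)_+^2\le\frac12e^{-s^2/2}=1/(2n^2)$. By Cauchy–Schwarz,
$$\langle E,\operatorname{st}(C_{t-1})-\operatorname{st}(C_t)\rangle=\mathbb E[g\xi_t]\le s\,\mathbb E\xi_t+\mathbb E[(g-s)_+\xi_t]\le\big(2\sqrt{\ln n}+\sqrt2\big)\frac\Gamma n.$$
Maximize over $E$ and use $(2\sqrt{\ln n}+\sqrt2)^2\le6(1+\ln n)$. ∎

The component $B$ in (12) is short, but it may range over very many dimensions. We therefore take Steiner points of the component $A$ alone.

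**Lemma 4.3.** *A phase can be completed in $O\big(\kappa+(h^2\omega\log(2+h\omega))^{1/3}\big)$ rounds.*

*Proof.* Define
$$C_t=\{A\in\mathcal A:\ \operatorname{dist}(PZ+A,K_t)\le\sqrt{2\Delta}\}.$$
These sets are nested, compact, and convex. By (12), $C_t$ is nonempty whenever $K_t$ is. Let $X_t$ be the point of $K_t$ nearest to $PZ+\operatorname{st}(C_t)$. Then
$$\|X_t-X_{t-1}\|^2\le2\|\operatorname{st}(C_t)-\operatorname{st}(C_{t-1})\|^2+16\Delta.$$
Suppose that $2n$ steps are completed. By Lemma 4.2 and (10), at least $n$ of them satisfy
$$\|X_t-X_{t-1}\|^2\le960h^2\|Z\|^2(1+\ln n)/n^2+16\Delta.$$
These steps are short if $n\ge128/\eta$ and $n^3\ge7680h^2\omega(1+\ln n)$. Take the least such $n$ and apply Lemma 4.1. ∎

### 4.3 Least Squares Loss Function

For quadratic losses, the curvature of all tasks on the range of $\Pi$ can be learned at the same time. This removes the logarithm and one factor of $h$.

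**Lemma 4.4.** *If every $L_\ell$ is quadratic, a phase can be completed in $O(\kappa+(h\omega)^{1/3})$ rounds.*

*Proof.* We distinguish two cases.

*Case 1: $q>(h\omega)^{1/3}$.* Take any $X_0\in K_0$, and let $X_t$ be the projection of $X_{t-1}$ onto $K_t$. Every $X\in K_t$ satisfies
$$\|X_t-X_{t-1}\|^2\le\|X_{t-1}-X\|^2-\|X_t-X\|^2.$$
Sum this over the completed steps, with $X$ equal to the latest center. By (12) and (8),
$$\sum_t\|X_t-X_{t-1}\|^2\le\operatorname{diam}(K_0)^2\le32h\sigma^2+16\Delta\le64h\|Z\|^2/q+16\Delta.$$
Hence at most $(256h\omega/q+64/\eta)/n$ steps fail to be short. With $n=\lceil(256h\omega/q+64/\eta)^{1/2}\rceil$, the phase stops within $2n=O(\kappa+(h\omega)^{1/3})$ steps.

*Case 2: $q\le(h\omega)^{1/3}$.* The function $f$ is a sum of quadratic functions of the columns of $V$. Write their Hessians as $2H_\ell$. By (3), $0\preceq H_\ell\preceq I/\eta$.

Evaluate $\nabla f$ at $0$ and, for each $i\in J$, at the matrix whose columns all equal $p_i$. These $q+1$ rounds reveal $H_\ell\Pi$ for every $\ell$. They therefore determine the Nyström approximations
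$$\widehat H_\ell=H_\ell\Pi(\Pi H_\ell\Pi)^+\Pi H_\ell\succeq0.$$
For every vector $w$,
$$0\le w^T(H_\ell-\widehat H_\ell)w=\min_{y\in\operatorname{range}\Pi}(w-y)^TH_\ell(w-y)\le\|(I-\Pi)w\|^2/\eta .$$
Let $a_t$ be the tangent at $Y_t$ plus $\sum_\ell w_\ell^T\widehat H_\ell w_\ell$, where $w_\ell$ is the $\ell$th column of $V-Y_t$. Then $a_t$ is convex and $a_t\le f$. Lemma 4.1 applies with $\|W\|_\circ=\|(I-\Pi)W\|$.

This seminorm vanishes on $\mathcal A$. By (12), any choice of centers has $\|X_t-X_{t-1}\|_\circ^2\le8\Delta$. Every step is thus short when $n=\lceil32/\eta\rceil$, and the phase takes $O(q+\kappa)$ rounds. ∎

### 4.4 Total Number of Rounds

Repeating the phases gives the upper bounds.

**Theorem 4.1.** *Let $\eta>0$, $0<\varepsilon\le1$, and $\Lambda=1/(\eta^2\varepsilon)$. For nonnegative convex losses, a deterministic algorithm solves (1) to relative error $\varepsilon$ in*
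$$O\Big(\kappa\log(2+\Lambda)+\big(h^2\Lambda\log(2+h\Lambda)\big)^{1/3}\Big)$$
*rounds. If the losses are also quadratic, the number of rounds can be reduced to*
$$O\big(\kappa\log(2+\Lambda)+(h\Lambda)^{1/3}\big).$$

*Proof.* We first obtain a gap of at most $2F^*/\eta^2$ in two rounds.

If $\eta<1$, take $\bar V=0$ and the zero certificate. The gap is $f(0)\le\kappa F^*\le2F^*/\eta^2$.

If $\eta\ge1$, take the tangent at $0$, for which $Z=-\nabla f(0)/2$. By (4), $\|Z\|^2\le f(0)/\eta$, so its value $f(0)-N(Z)$ is nonnegative. Take $\bar V=PZ$. By (3), the gap is at most $\|Z\|^2/\eta\le f(0)/\eta^2\le2F^*/\eta^2$.

Now run phases until $\Delta\le\varepsilon\underline F$. Since $\underline F\le F^*$, Lemma 3.1 then supplies a pair with relative error at most $\varepsilon$.

A phase begins only if $\Delta>\varepsilon\underline F\ge\varepsilon(F^*-\Delta)$, which implies $\Delta>\varepsilon F^*/2$. The bound $4F^*/(\eta^2\Delta)$ in (13) is thus at least $2$ in the first phase and at most $8\Lambda$ in the last. It grows by a factor of at least $4/3$ from each phase to the next. There are therefore $O(\log(2+\Lambda))$ phases, and the cube-root terms in Lemmas 4.3 and 4.4 are bounded by geometric series. ∎

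### 4.5 Discussion on the Computation Cost

Between rounds, the least squares algorithm computes singular value decompositions and solves explicit convex programs. The general algorithm also evaluates the integrals that define the Steiner points. None of this work accesses the data. Theorem 4.1 bounds the number of rounds, and we do not claim a smaller running time than that of BCD or APG.

## 5 Construction of Hard Instances

We adapt the classical chain construction [15]. Its links are divided between two tasks, an idea used for distributed optimization by Arjevani and Shamir [16] and for proximal oracles by Woodworth and Srebro [17].

Two further difficulties arise in *r*ASO. The tasks have separate predictors, and the regularizer adds curvature that could make the chain easy to solve. We arrange for the two tasks to have the same optimal dual vector, so that the regularizer penalizes their disagreement. Auxiliary tasks then make the regularizer flat in the directions where the chain is hidden.

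### 5.1 The Loss Functions

Let $L(z,y)=\varphi(yz)$, where $y\in\{-1,1\}$ and $\varphi\ge0$ is convex. Call $\varphi$ *admissible* if there are $t_0,g_0,\mu>0$ such that, for all $t$,
$$\varphi(t)\ge\varphi(t_0)-g_0(t-t_0)+\psi(|t-t_0|),\qquad\psi(r)=\frac{\mu r^2}{1+r}.\tag{14}$$
The function $\psi$ is convex and increasing on $[0,\infty)$. Condition (14) implies $\varphi(0)>0$.

The hinge loss is admissible with $t_0=1$ and $g_0=\mu=1/2$. A convex loss is also admissible if, at some $t_0>0$, it has a negative derivative and a continuous positive second derivative. Indeed, its excess over the tangent grows quadratically near $t_0$ and, by convexity, at least linearly farther away. This covers the least squares, logistic, and Huber losses.

### 5.2 The Tasks

Fix $h,k\ge1$ and put
$$n=2k+2,\qquad q=3(n+h),\qquad\gamma=\frac h{2q}\le\frac16,\qquad\tau=\frac1{9(\eta+1/2)}.$$
Let $d\ge h+q$, and let $\mathcal H=\operatorname{span}\{e_{h+1},\dots,e_{h+q}\}$.

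The pairs $(t,g)$ with $0\le t\le t_0$ and $-g\in\partial\varphi(t)$ form a connected set. On this set the product $tg$ takes the values $0$ and $t_0g_0$. Hence there are $t_1,g_1>0$ with $-g_1\in\partial\varphi(t_1)$ and
$$\frac{t_1g_1}{\eta+\gamma}=\frac{t_0g_0}{\eta+1/2}.$$
Define positive numbers $c_0,c_1,\zeta$ by
$$c_0^2=\frac{2t_0}{g_0(\eta+1/2)},\qquad c_1^2=\frac{2t_1}{g_1(\eta+\gamma)},\qquad\zeta=\frac{g_0c_0}2=\frac{g_1c_1}2.\tag{15}$$

For each $j\le h$, we will choose orthonormal vectors $v_{j,1},\dots,v_{j,n}\in\mathcal H$. Put
$$v_{j,0}=\tau e_j/\sqrt n,\qquad w_{j,i}=\sqrt n\,(v_{j,i-1}-v_{j,i})\quad(1\le i\le n).$$
The instance has $m=2(h+q)$ tasks of two kinds.

* **Chain tasks.** For each $j\le h$, task $(j,1)$ has the $n$ samples $c_0(e_j\pm w_{j,i})$ with $i$ odd. Task $(j,2)$ has the $n$ samples of this form with $i$ even.
* **Auxiliary tasks.** For each $i$ with $h<i\le h+q$, two tasks have the single sample $c_1e_i$.

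All labels are $+1$. Replacing any sample $(x,1)$ by $(-x,-1)$ leaves the objective unchanged.

### 5.3 Choice of the Hidden Vectors

Let $s_j=\sum_{i=1}^nv_{j,i}$ and $S=[s_1,\dots,s_h]$. Besides hiding the vectors from the algorithm, we must keep the rows of $S$ small. This will let us complete $S$ to a feasible matrix $M$ with a prescribed diagonal.

**Lemma 5.1.** *For every deterministic algorithm with $k$ rounds, one can choose the vectors $v_{j,i}$ and valid answers to all queries so that:*

1. *for every $j$, the output predictor of task $(j,1)$ is orthogonal to $v_{j,n}$;*
2. *$S^TS=nI$, and every row of $S$ has squared norm at most $18hn/q$.*

*Proof.* We fix the vectors while the algorithm runs. During this process, the columns of $S$ are the sums of the vectors fixed so far. Call a row *heavy* if its squared norm is at least $\nu=hn/(n+h)$. Since $\|S\|^2\le hn$, there are at most $n+h$ heavy rows.

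Each new vector of chain $j$ is a unit vector in $\mathcal H$ that vanishes on the heavy rows and is orthogonal to:

* the earlier vectors of chain $j$;
* all points recorded so far for chain $j$, of which there will be at most $2k+1<n$;
* all current columns of $S$.

These are at most $3n+2h<q$ linear conditions, so such a vector exists.

Queries to auxiliary tasks are answered truthfully. A query to a chain task is answered for the provisional loss $\widetilde L$ in which every undetermined $w_{j,i}$ is replaced by zero. In round $t$, we do the following for each $j$:

* Fix $v_{j,2t-1}$, answer task $(j,1)$, and record the returned point.
* Fix $v_{j,2t}$, answer task $(j,2)$, and record the returned point.

If a task returns the same point twice, we repeat the earlier subgradient. After round $k$, we record the output predictor of task $(j,1)$ and fix the last two vectors of the chain.

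We check that the answers are valid for the final loss $L_\ell$. Convexity gives $\varphi(t+r)+\varphi(t-r)\ge2\varphi(t)$, so $L_\ell\ge\widetilde L$ everywhere. When a task returns a point $u$, each of its undetermined links involves only vectors that are fixed later. Those vectors are orthogonal to $u$, so $L_\ell(u)=\widetilde L(u)$. It follows that $u$ also minimizes $L_\ell+\rho_\ell$. Moreover, every subgradient of $\widetilde L$ at $u$ is a subgradient of $L_\ell$ there.

The first property holds by construction. Every update preserves the orthogonality of the columns of $S$, so $S^TS=nI$ at the end. A heavy row never changes, and an update changes any other row by at most $1$ in norm. Since $\nu\ge1/2$, every squared row norm is at most $(\sqrt\nu+1)^2\le6\nu=18hn/q$. ∎

### 5.4 Computation of an Optimal Solution

Given $U$, write $u_{j,1}$ and $u_{j,2}$ for the predictors of the two tasks of chain $j$. Let $r_{j,p}$ be the mean of $|x^Tu_{j,p}-t_0|$ over the samples $x$ of task $(j,p)$.

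**Lemma 5.2.** *If $S$ has the second property of Lemma 5.1, every feasible pair satisfies*
$$F(U,M)-F^*\ge\sum_{j=1}^h\Big(\psi(r_{j,1})+\psi(r_{j,2})+\frac{\|u_{j,1}-u_{j,2}\|^2}{2(1+\eta)}\Big).$$

*Proof.* The vectors $b_j=e_j+2s_j/(9\sqrt n)$ are orthogonal and have squared norm $85/81$. On the coordinates of $\mathcal H$, the diagonal entries of $\frac12\sum_jb_jb_j^T$ are at most
$$\frac2{81n}\cdot\frac{18hn}q=\frac{4h}{9q}\le\gamma.$$
Add a nonnegative diagonal matrix that raises these entries to $\gamma$, and call the result $M^*$. Its trace is $h/2+q\gamma=h$, and its eigenvalues lie in $[0,85/162+1/6]$. Hence $M^*\in\mathcal M$.

Define $Z$ as follows. Both tasks of chain $j$ have the column $\zeta e_j$, and both auxiliary tasks of coordinate $i$ have the column $\zeta e_i$. Then $ZZ^T$ is $2\zeta^2$ times the projector onto the first $h+q$ coordinates. Therefore
$$\operatorname{tr}(Z^TMZ)\le2\zeta^2h=\operatorname{tr}(Z^TM^*Z)\qquad\text{for all }M\in\mathcal M.\tag{16}$$

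Put $U^*=(\eta I+M^*)Z$. The sample of an auxiliary task then has margin $c_1\zeta(\eta+\gamma)=t_1$. Both tasks of chain $j$ have the predictor
$$\zeta\Big((\eta+\tfrac12)e_j+\frac{s_j}{9\sqrt n}\Big).$$
Its inner product with each of $v_{j,0},\dots,v_{j,n}$ is $\zeta/(9\sqrt n)$, so it is orthogonal to every $w_{j,i}$. All samples of the chain thus have margin $c_0\zeta(\eta+1/2)=t_0$.

By (15), it follows that $-2z_\ell\in\partial L_\ell(u_\ell^*)$ for every task. Hence
$$B_\ell:=L_\ell(u_\ell)-L_\ell(u_\ell^*)+2z_\ell^T(u_\ell-u_\ell^*)\ge0.$$
For a chain task $\ell=(j,p)$, condition (14) and Jensen's inequality give $B_\ell\ge\psi(r_{j,p})$.

Let $Q=\eta I+M$. Completing the square yields
$$F(U,M)-F(U^*,M^*)=\sum_\ell B_\ell+\|Q^{-1/2}(U-QZ)\|^2+\operatorname{tr}\big(Z^T(M^*-M)Z\big).$$
The last term is nonnegative by (16), so $(U^*,M^*)$ is optimal.

Finally, the two tasks of chain $j$ have the same column of $QZ$, and $Q\preceq(1+\eta)I$. Together they contribute at least $\|u_{j,1}-u_{j,2}\|^2/(2(1+\eta))$ to the middle term. ∎

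### 5.5 The Lower Bound

**Theorem 5.1.** *For each admissible loss $\varphi$ there is a constant $c_\varphi>0$ with the following property. Let $\eta>0$, let $h,k\ge1$ be integers, let $m=8h+12k+12$, and let $d\ge m/2$. For every deterministic algorithm with $k$ rounds, there are an instance with these parameters and valid answers for which its output satisfies*
$$\frac{F(U,M)-F^*}{F^*}\ \ge\ \frac{F(U,M)-F^*}{m\varphi(0)}\ \ge\ \frac{c_\varphi\,h}{(1+\eta)^2\,k^2\,(k+h)}.$$

*Proof.* Use the instance of Lemma 5.1. The first inequality holds because $0<F^*\le F(0,M)=m\varphi(0)$.

Fix a chain and omit the index $j$. For real $a,b$, the mean of $|a+b|$ and $|a-b|$ is $\max\{|a|,|b|\}$. Applying this to each pair of samples gives
$$|c_0e^Tu_1-t_0|\le r_1,\qquad c_0\sum_{i\text{ odd}}|w_i^Tu_1|\le\frac n2r_1,\qquad c_0\sum_{i\text{ even}}|w_i^Tu_2|\le\frac n2r_2.$$
The links telescope to $\sum_iw_i=\tau e-\sqrt n\,v_n$. Also $v_n^Tu_1=0$ and $\|\sum_{i\text{ even}}w_i\|=n$. Therefore
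$$\begin{aligned}\tau(t_0-r_1)&\le c_0\sum_{i\text{ odd}}w_i^Tu_1+c_0\sum_{i\text{ even}}w_i^Tu_2+c_0\sum_{i\text{ even}}w_i^T(u_1-u_2)\\&\le\frac n2(r_1+r_2)+nc_0\|u_1-u_2\|.\end{aligned}$$
Since $\tau\le n/2$, one of the three numbers $r_1$, $r_2$, and $c_0\|u_1-u_2\|$ is at least $\delta:=\tau t_0/(3n)$.

We have $\delta\le t_0$, and (15) gives $2(1+\eta)c_0^2\le8t_0/g_0$. Applying Lemma 5.2 to all $h$ chains yields
$$F(U,M)-F^*\ge h\,\delta^2\min\Big\{\frac\mu{1+t_0},\frac{g_0}{8t_0}\Big\}.$$
The theorem follows from $\delta\ge t_0/(108(1+\eta)k)$ and $m\le24(k+h)$. ∎

## 6 The Optimal Number of Rounds

For a given loss and given $h$ and $\eta$, let $k^*(\varepsilon)$ be the least $k\ge1$ such that some deterministic algorithm attains relative error $\varepsilon$ within $k$ rounds on all instances. The dimension, the number of tasks, and the data are arbitrary.

**Theorem 6.1.** *The following statements hold.*

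1. *Fix an admissible loss, $h\ge1$, and $\eta>0$. As $\varepsilon\to0$,*
$$k^*(\varepsilon)=\Omega(\varepsilon^{-1/3})\qquad\text{and}\qquad k^*(\varepsilon)=O\big(\varepsilon^{-1/3}\log^{1/3}(1/\varepsilon)\big).$$
*For least squares, $k^*(\varepsilon)=\Theta(\varepsilon^{-1/3})$.*

2. *For least squares, $h\ge1$, $\eta\ge1$, and $0<\varepsilon\le\eta^{-2}$, we have, with absolute constants,*
$$k^*(\varepsilon)=\Theta\left(\min\left\{\Big(\frac1{\eta^2\varepsilon}\Big)^{1/2},\ \Big(\frac h{\eta^2\varepsilon}\Big)^{1/3}\right\}\right).$$

*Proof.* The first statement follows from Theorems 4.1 and 5.1.

In the second statement, $\kappa\le2$ and $\Lambda\ge1$. The upper bound follows from (7), Theorem 4.1, and $\log(2+\Lambda)=O(\Lambda^{1/3})$. For the lower bound, Theorem 5.1 shows that $k=k^*(\varepsilon)$ satisfies $k^2(k+h)\ge ch\Lambda$ with an absolute constant $c>0$. If $k\le h$, this gives $k^2\ge c\Lambda/2$. Otherwise it gives $k^3\ge ch\Lambda/2$. ∎

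### 6.1 Discussion

In the setting of the second statement, the rate $1/k^2$ is optimal for about the first $h$ rounds. After that, the optimal error is smaller by a factor of order $k/h$.

The exponent does not depend on our use of relative error. Since $F^*\le m\varphi(0)$, the upper bounds also hold for the normalized error per task, $(F-F^*)/(m\varphi(0))$. Theorem 5.1 gives the lower bound for this measure as well.

For least squares, the number of tasks in a hard instance must grow with $k$. Indeed, the argument in Case 2 of Lemma 4.4 is valid for every block size $|J|$, and $|J|\le m$. Using it in every phase takes $O((\kappa+m)\log(2+\Lambda))$ rounds in any dimension.

Finally, the first bound of Theorem 4.1 uses only nonnegativity of $f$ and (3) when minimizing $f+R$. It therefore bounds the number of value and gradient evaluations for any such $f$, whether or not $f$ separates across tasks. For $h=1$ we have $R(V)=\|V\|_*^2$. Thus the squared trace norm formulation of [4], with a smooth nonnegative convex loss, also admits the dimension-free relative rate $O(k^{-3}\log k)$. The constant depends on the ratio of the smoothness to the regularization weight.

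## 7 Conclusion and Future Work

For fixed $h$ and $\eta$, the $1/k^2$ rate for *r*ASO can be improved to $1/k^3$ for least squares, and to within a logarithm of this for every nonnegative convex loss. For the standard losses, no deterministic method based on regularized single-task solves has a better exponent.

Three questions remain open. For nonquadratic losses, our bounds on the number of rounds differ by $h^{1/3}$ and a logarithmic factor. We have not determined the dependence on $\eta$ as $\eta\to0$. Our lower bound also does not cover randomized algorithms, since it chooses the hidden vectors in response to the queries.
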